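# When Is a Gaussian Public Layer Optimal in a Rate-Distortion Based Secrecy System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy system of Song, Cuff and Poor, with side information at both decoders, is studied for nondegenerate jointly Gaussian vectors and quadratic distortion measures. Their scheme gives away one layer of the source description to protect the rest. We ask whether this layer can be taken Gaussian. Gaussian auxiliary variables are shown to be optimal for all quadratic distortion measures if and only if one side information is a degraded version of the other. For every non-degraded pair, there are distortion measures and operating points at which a binary layer, built from a Hermite polynomial of high degree, reduces the eavesdropper's gain from the message by an arbitrarily large factor. The exact tradeoff among the rate and the two distortions is also obtained for non-degraded side information in two main cases. The first is that of parallel sources with diagonal distortion weights. The second allows arbitrary weights and conditional covariances, at any rate above the Wyner–Ziv rate, once the source covariance exceeds a threshold that depends on these data and on the operating point.

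## I. Introduction

Secure source coding with side information at the decoders is well understood when secrecy is measured by equivocation. Villard and Piantanida [2] found the single-letter region. For vector Gaussian sources it is attained by Gaussian auxiliary variables; see [3] for unconstrained rate and [4] for the general case. The same is true of one-way key agreement [5]. Song, Cuff and Poor [1] instead measure secrecy by the smallest distortion that the eavesdropper can achieve. They prove an inner bound, and their outer bound is the distortion of an eavesdropper who ignores the message. The Gaussian results known to us under this measure, such as [6], concern systems with a shared key.

In the scheme of [1], the description $V$ has a first layer $U$ that is given away. This layer must absorb the eavesdropper's advantage in decoding $V$, while improving her estimate as little as possible. If the source is Gaussian and both distortions are quadratic, is a noisy linear function of the source the best thing to give away?

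We show that the answer is yes for all quadratic distortion measures exactly when the side information is degraded (Theorem 1). Without degradedness, it is still yes for parallel sources (Theorem 2), and above the Wyner–Ziv rate for sources of sufficiently large covariance (Theorem 3). These converses apply to all codes and cover points where perfect secrecy is impossible. On the other hand, every non-degraded pair admits distortion measures for which Gaussian layers leak more than necessary by an unbounded factor (Theorem 4). We do not determine the region for every Gaussian model.

The converses use the I-MMSE relation [7] and the single crossing property [8], [9], which were applied to scalar wiretap codes in [10]. We combine them with two auxiliary receivers, in the spirit of [11], chosen by a form of the enhancement argument of [12] (see also [3], [5]). Hermite perturbations of Gaussian solutions were introduced by Abbe and Zheng [13] and used for interference channels in [14], [15]. The additional step here is to remove from a multivariate Hermite polynomial the terms that the legitimate receiver sees better than the eavesdropper does.

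## II. Preliminaries

### A. Notation

Logarithms are natural, $|A|$ is the determinant, and $\preceq$ is the positive semidefinite order. For $Q\succeq0$, let $\mathrm{mmse}_Q(X|V)=\mathbb E\|Q^{1/2}(X-\mathbb E[X|V])\|^2$.

The source is $X\sim\mathcal N(0,K)$ in $\mathbb R^d$, with $K\succ0$ and $P_0=K^{-1}$. An observation with *SNR matrix* $S\succeq0$ is $S^{1/2}X+N$, where $N$ is independent standard Gaussian noise. It leaves the conditional covariance $P^{-1}$, where $P=P_0+S$, and we denote it by $O_P$. Any jointly Gaussian observation that leaves this covariance is equivalent to $O_P$ through a sufficient statistic. SNR matrices of observations with independent noises add.

### B. Estimation from a Message and a Gaussian Observation

Let $X^n$ be i.i.d., and let $M$ be a possibly stochastic function of $X^n$ with $e^{nR'}$ values. For $P\succeq P_0$, define
$$E(P)=\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{Cov}(X_t|M,O_P^n),\qquad F(P)=\frac2n h(X^n|M,O_P^n)-d\log 2\pi e .$$
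Dropping $M$, using $H(M)\le nR'$, and using the Gaussian maximum entropy bound give
$$E(P)\preceq P^{-1},\qquad -\log|P|-2R'\le F(P)\le\log|E(P)|. \tag{1}$$
In particular $E(P)\succ0$.

**Lemma 1 (Single crossing, cf. [8], [9]).** *For $P\succeq P_0$ and $\Delta\succeq0$,*
$$E(P+\Delta)\preceq(E(P)^{-1}+\Delta)^{-1}, \tag{2}$$
$$-\log|I-E(P+\Delta)\Delta|\le F(P)-F(P+\Delta)\le\log|I+E(P)\Delta|. \tag{3}$$

*Proof.* Correct the estimate based on $(M,O_P^n)$ linearly, using the additional observation and the same gain at every time. The best gain gives (2). By the I-MMSE relation [7],
$$F(P)-F(P+\Delta)=\int_0^1\mathrm{tr}\,\Delta E(P+s\Delta)\,ds.$$
By (2), the matrix $E(P+s\Delta)^{-1}$ lies between $E(P)^{-1}+s\Delta$ and $E(P+\Delta)^{-1}-(1-s)\Delta$. Integration gives (3). ∎

### C. Enhancement and Hermite Polynomials

**Lemma 2 (Enhancement identity, cf. [12]).** *Let $P\succ0$ and $\Lambda,\Delta\succeq0$ with $\Lambda\Delta=0$. Put $\tilde P=(P^{-1}+\Lambda)^{-1}$. Then*
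$$(\tilde P+\Delta)^{-1}=(P+\Delta)^{-1}+\Lambda,\qquad \frac{|P+\Delta|}{|\tilde P+\Delta|}=\frac{|P|}{|\tilde P|}.$$

*Proof.* Both statements follow from $I+(P+\Delta)\Lambda=I+P\Lambda$ and $(I+P\Lambda)(\tilde P+\Delta)=P+\Delta$. ∎

For a centered Gaussian vector $\xi$ and a symmetric array $\tau$ indexed by $\mathbf i\in\{1,\dots,d\}^k$, $k\ge1$, define the Hermite polynomial
$$H_\tau(\xi)=(k!)^{-1/2}\sum_{\mathbf i}\tau_{\mathbf i}\,{:}\xi_{i_1}\cdots\xi_{i_k}{:}\,.$$
The colons denote the Wick product formed with the covariance of $\xi$. Wick products are differentiated like ordinary monomials.

**Lemma 3 ([16, Chapters 3–5]).** *The polynomial $H_\tau(\xi)$ has mean zero and variance $\langle\tau,\mathrm{Cov}(\xi)^{\otimes k}\tau\rangle$, and $\|H_\tau(\xi)\|_4\le3^{k/2}\|H_\tau(\xi)\|_2$. If $(\xi,O)$ is centered and jointly Gaussian, then $\mathbb E[H_\tau(\xi)|O]=H_\tau(\mathbb E[\xi|O])$.*

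## III. Problem Setup and Main Results

### A. Problem Setup

The triples $(X_t,B_t,W_t)$ are i.i.d., centered and jointly Gaussian. We assume that $K_b=\mathrm{Cov}(X|B)$ and $K_w=\mathrm{Cov}(X|W)$ are positive definite, with inverses $P_b$ and $P_w$.

A possibly stochastic encoder maps $X^n$ to a public message $M$. The legitimate receiver estimates $X^n$ from $(M,B^n)$, and the eavesdropper estimates it from $(M,W^n)$. Their distortion measures are $(x-y)^TQ_b(x-y)$ and $(x-z)^TQ_w(x-z)$, with $Q_b,Q_w\succeq0$. With optimal decoders, a code of rate $R'$ has per-letter distortions
$$D_b'=\mathrm{tr}\,Q_bE(P_b),\qquad D_w'=\mathrm{tr}\,Q_wE(P_w).$$

**Definition 1.** A triple $(R,D_b,D_w)$ with $D_b>0$ is *achievable* if some sequence of codes has $\limsup R'\le R$, $\limsup D_b'\le D_b$ and $\liminf D_w'\ge D_w$. The largest such $D_w$ is denoted $D^*(R,D_b)$.

Always $D^*\le D_0:=\mathrm{tr}\,Q_wK_w$. Equality is called *perfect secrecy*, and $D_0-D_w$ is called the *leakage*.

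**Definition 2.** The side information is *degraded* if $K_b\preceq K_w$ or $K_w\preceq K_b$.

### B. The Gaussian Inner Bound

**Proposition 1 ([1, Theorem 1]).** *Let $U-V-X-(B,W)$ be a Markov chain with $I(V;X)<\infty$. If $I(V;B|U)>I(V;W|U)$, or if $U=V$, then the following triple is achievable:*
$$\big(I(V;X|B),\ \mathrm{mmse}_{Q_b}(X|V,B),\ \mathrm{mmse}_{Q_w}(X|U,W)\big).$$

The case $U=V$ is the proof in [1] with the second layer omitted. That proof allows continuous alphabets but uses bounded distortion measures. To pass to quadratic ones, confine the legitimate reconstruction to a large ball and truncate both measures at a level $L$. For a fixed ball, the legitimate receiver's truncation error tends to zero as $L\to\infty$, uniformly over codes, because $\mathbb E\|X\|^2<\infty$. Truncation can only lower the eavesdropper's distortion. Her truncated Bayes risk given $(U,W)$ increases to the quadratic one, by Fatou's lemma along near-minimizers and monotone convergence.

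Jointly Gaussian pairs $(U,V)$ correspond to SNR matrices $0\preceq S\preceq T$. Define
$$r(T)=\tfrac12\log|I+K_bT|,\qquad g(T)=\tfrac12\log\frac{|I+K_bT|}{|I+K_wT|}.$$
Then $r(T)=I(V;X|B)$, and $g(T)=I(V;W)-I(V;B)$ is the eavesdropper's advantage in decoding $V$. Also $I(V;B|U)-I(V;W|U)=g(S)-g(T)$.

The Wyner–Ziv rate $R_{\rm WZ}(D_b)$ is the least $r(T)$ with $\mathrm{tr}\,Q_b(P_b+T)^{-1}\le D_b$. For $R\ge R_{\rm WZ}(D_b)$, put
$$
\begin{aligned}
D^G(R,D_b)=\max\ &\mathrm{tr}\,Q_w(P_w+S)^{-1}\\
\text{subject to }\ &0\preceq S\preceq T,\quad g(S)\ge g(T),\\
&r(T)\le R,\quad \mathrm{tr}\,Q_b(P_b+T)^{-1}\le D_b .
\end{aligned}\tag{4}
$$
If $K_w\preceq K_b$, the strict inequality $g(S)>g(T)$ is impossible, and we add the constraint $S=T$ to (4). Otherwise the gradient of $g$ has a negative eigenvalue at every $T$, so a small increase of $T$ makes the inequality strict. In both cases Proposition 1 gives $D^*\ge D^G$.

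The feasible set of (4) is compact, and the program does not involve $K$.

### C. Main Result

**Theorem 1.** *Fix $K,K_b,K_w$. Then $D^*(R,D_b)=D^G(R,D_b)$ for all $Q_b,Q_w\succeq0$, all $D_b>0$ and all $R\ge R_{\rm WZ}(D_b)$ if and only if the side information is degraded.*

When the legitimate receiver is the stronger one, the equality is essentially [1, Corollary 1]. The substantial direction is "only if", which follows from Theorem 4 below.

### D. Exact Tradeoffs without Degradedness

**Theorem 2.** *If $K,K_b,K_w,Q_b,Q_w$ are diagonal, then $D^*=D^G$ for all $D_b>0$ and $R\ge R_{\rm WZ}(D_b)$.*

**Theorem 3.** *Fix non-degraded $K_b,K_w$, any $Q_b,Q_w\succeq0$, any $D_b>0$ and any $R>R_{\rm WZ}(D_b)$. There is a matrix $K_*$, depending only on these data, such that $D^*(R,D_b)=D^G(R,D_b)$ whenever $K\succeq K_*$.*

When $D^G<D_0$, the matrix $K_*$ is $K_b$ plus the Lagrange multiplier of the constraint $S\succeq0$ in (4).

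Theorem 3 also shows that, for non-degraded side information, time sharing among Gaussian pairs in Proposition 1 cannot exceed $D^G$. Indeed, the resulting triples are achievable for every $K$, and $D^G$ is right-continuous in $R$.

### E. Non-Gaussian Public Layers

For $T\succ0$, the *Wyner–Ziv point of $T$* is the choice
$$Q_b=P_b+T,\qquad D_b=d,\qquad R=r(T).$$
By the arithmetic–geometric mean inequality, $T$ is then the only matrix that satisfies the last two constraints of (4).

Two positive semidefinite matrices can be diagonalized by one congruence. We may therefore choose coordinates in which $K-K_w=\mathrm{diag}(w_j)$ and $K-K_b=\mathrm{diag}(b_j)$. For a vector $\theta\ne0$, put
$$\chi(s)=\sum_j\theta_j^2\,w_j^{1-s}b_j^{s},\qquad\text{with }0^0=1.$$
In the next two theorems, $Q_w\succeq0$ has kernel spanned by $K_w\theta$. Thus the eavesdropper wants the linear functions of $X$ that are uncorrelated with $\theta^TX$ given $W$.

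**Theorem 4.** *Let $Q_w$ be as above, and suppose $\chi(s)<\chi(0)<\chi(1)$ for some $s\in(0,1)$. For every $T_0\succ0$ there are $c,\eta,g_0>0$ such that, at the Wyner–Ziv point of every $T\succeq T_0$ with $0<g(T)<g_0$,*
$$D_0-D^G\ge c\,g(T),\qquad D_0-D^*\le g(T)^{1+\eta}.$$

In two dimensions, the same function $\chi$ also gives an explicit condition for Gaussian optimality.

**Theorem 5.** *Let $d=2$, let the side information be non-degraded with all $b_j,w_j>0$, and let $Q_w=qq^T$ be as above. Suppose $\chi(-1)\le\chi(0)$. For every $T_0\succ0$ there is $g_0>0$ such that, at the Wyner–Ziv point of every $T\succeq T_0$ with $0<g(T)<g_0$,*
$$D^*=D^G=D_0-\big(e^{2g(T)}-1\big)\big(q^T(P_w-P_b)^{-1}q-D_0\big).$$

To compare the two conditions, average the ratios $b_j/w_j$ with weights proportional to $\theta_j^2w_j$. Theorem 4 applies when the arithmetic mean is above one and the geometric mean is below one. Theorem 5 applies when the harmonic mean is at least one.

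## IV. Proof of the Converses

### A. An Outer Bound with Two Auxiliary Receivers

**Lemma 4.** *Let $P_0\preceq P_1\preceq P_2$ and $P_1\preceq P_b$, and use coordinates in which $P_2-P_b=\mathrm{diag}(\delta_j)$. For every code there are numbers $0<v_j\le E(P_b)_{jj}$, with equality whenever $\delta_j\ge0$, such that $1+\delta_jv_j>0$,*
$$\sum_j\log v_j\ge-\log|P_b|-2R', \tag{5}$$
*and*
$$0\le\log\frac{|P_b|}{|P_1|}+\log|I-E(P_2)(P_2-P_1)|+\sum_j\log(1+\delta_jv_j). \tag{6}$$

*Proof.* Write
$$0=[F(P_1)-F(P_b)]+[F(P_2)-F(P_1)]+[F(P_b)-F(P_2)].$$
By (3) and (1), the first two brackets are at most the first two terms of (6).

For the third bracket, order the coordinates so that $\delta_j\ge0$ exactly for $j\le m$. With $\delta_j^\pm=\max(\pm\delta_j,0)$, put
$$P_3=P_b+\mathrm{diag}(\delta_j^+)=P_2+\mathrm{diag}(\delta_j^-).$$
For $j\le m$, let $v_j=E(P_b)_{jj}$. By (3) and Hadamard's inequality,
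$$F(P_b)-F(P_3)\le\sum_{j\le m}\log(1+\delta_jv_j). \tag{7}$$

Let $\mathbf X_j\in\mathbb R^n$ be the sequence of $j$th coordinates. Its entropy power given $G$ is $(2\pi e)^{-1}\exp(\frac2nh(\mathbf X_j|G))$. For $j>m$, let $v_j$ be its entropy power given $(M,B^n,\mathbf X_{<j})$. The maximum entropy bound and the chain rule give $v_j\le E(P_b)_{jj}$ and $\sum_j\log v_j\ge F(P_b)$. With (1), this proves (5).

Represent $O_{P_3}^n$ as $O_{P_2}^n$ together with $\mathbf O_j=\sqrt{|\delta_j|}\,\mathbf X_j+\mathbf N_j$ for $j>m$. Put
$$G_j=(M,O_{P_2}^n,\mathbf X_{<j},\mathbf O_{>j}).$$
Given $\mathbf X_{<j}$, noisy observations of those coordinates are irrelevant. Hence $(G_j,\mathbf O_j)$, $(M,O_{P_3}^n,\mathbf X_{<j})$ and $(M,B^n,\mathbf X_{<j})$ all leave $\mathbf X_j$ with entropy power $v_j$.

Let $\bar v_j$ be the entropy power of $\mathbf X_j$ given $G_j$. The conditional entropy power inequality gives
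$$\log\frac{\bar v_j}{v_j}=\frac2nI(\mathbf X_j;\mathbf O_j|G_j)\ge\log(1+|\delta_j|\bar v_j),$$
which rearranges to $0<v_j/\bar v_j\le1+\delta_jv_j$. Since conditioning reduces entropy,
$$
\begin{aligned}
F(P_2)-F(P_3)&=\frac2n\sum_{j>m}\big[h(\mathbf O_j|M,O_{P_2}^n,\mathbf O_{>j})-h(\mathbf N_j)\big]\\
&\ge\sum_{j>m}\log\frac{\bar v_j}{v_j}\ \ge\ -\sum_{j>m}\log(1+\delta_jv_j).
\end{aligned}
$$
Subtracting this from (7) bounds the third bracket. ∎

### B. Degraded and Parallel Side Information

It suffices to find, for every code, a pair $(S,T)$ that is feasible in (4) at $(R',D_b')$ and has objective value at least $D_w'$. Along a sequence of codes these pairs are bounded, and any limit point is feasible at $(R,D_b)$.

*Proof of the "if" part of Theorem 1.* Suppose $K_w\preceq K_b$, and take $S=T=E(P_b)^{-1}-P_b$. By (1), $T\succeq0$ and $r(T)\le R'$. By (2), $E(P_w)\preceq(P_w+T)^{-1}$, as required.

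If instead $K_b\preceq K_w$ and $K_b\ne K_w$, then $g\le0$ everywhere. So $S=0$ is feasible and $D^G=D_0$. ∎

*Proof of Theorem 2.* We may assume $K_w\not\preceq K_b$. Let $p_{bj},p_{wj}$ be the diagonal entries of $P_b,P_w$. Given a code, define the nonnegative numbers
$$\bar s_j=1/E(P_w)_{jj}-p_{wj},\qquad\bar t_j=1/E(P_b)_{jj}-p_{bj}.$$
Partition the coordinates into
$$\mathcal J_1=\{j:p_{bj}>p_{wj}\},\qquad\mathcal J_2=\{j:p_{bj}\le p_{wj},\ \bar s_j<\bar t_j\},$$
and the remaining set $\mathcal J_3$.

Let $P_1=\mathrm{diag}(\min(p_{bj},p_{wj}))$. Let $P_2$ agree with $P_1$, except that its entries on $\mathcal J_2$ are $p_{wj}$. Apply Lemma 4 and put $t_j=1/v_j-p_{bj}$. Then $t_j\ge\bar t_j$, with equality outside $\mathcal J_1$. Set $s_j=0$ on $\mathcal J_1$, $s_j=\bar s_j$ on $\mathcal J_2$, and $s_j=t_j$ on $\mathcal J_3$.

In every case $0\le s_j\le\min(t_j,\bar s_j)$. Thus $S=\mathrm{diag}(s_j)$ and $T=\mathrm{diag}(t_j)$ are ordered and meet both distortion requirements. By (5), $r(T)\le R'$.

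It remains to check $g(S)\ge g(T)$. Bound the middle term of (6) by Hadamard's inequality and $E(P_2)\succeq E(P_w)$. This gives
$$0\le\sum_{\mathcal J_1}\log\frac{p_{bj}}{p_{wj}}+\sum_{\mathcal J_2}\log\frac{p_{bj}+s_j}{p_{wj}+s_j}+\sum_{\mathcal J_1\cup\mathcal J_2}\log\frac{p_{wj}+t_j}{p_{bj}+t_j}=2g(S)-2g(T).\qquad∎$$

### C. Proof of Theorem 3

If $D^G=D_0$ there is nothing to prove, so assume $D^G<D_0$. Let $(S,T)$ solve (4), and put $A=(P_w+S)^{-1}$ and $C=(P_b+T)^{-1}$. Since $R>R_{\rm WZ}(D_b)$, some $T'\succeq0$ satisfies the last two constraints of (4) strictly.

**Multipliers.** The Fritz John conditions [17, Chapter 3] give $\nu,\lambda,\mu,\kappa\ge0$ and $\Lambda_0,\Lambda_1\succeq0$, not all zero, with
$$\lambda[(P_b+S)^{-1}-A]+\Lambda_0=\Lambda_1+\nu AQ_wA, \tag{8}$$
$$\lambda[(P_w+T)^{-1}-C]+\Lambda_1+\kappa CQ_bC=\mu C, \tag{9}$$
and
$$\Lambda_0S=\Lambda_1(T-S)=0,\qquad\lambda(g(S)-g(T))=\mu(R-r(T))=\kappa(D_b-\mathrm{tr}\,Q_bC)=0.$$

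We first show that $\lambda>0$. Suppose $\lambda=0$. Multiplying (8) by $S$ on both sides gives $\Lambda_1S=0$ and $\nu Q_wAS=0$. Since $K_w-A=ASK_w$ and $D^G<D_0$, we must have $\nu=0$. Also $\Lambda_1T=0$.

Let $C'=(P_b+T')^{-1}\preceq K_b$. Because $K_b-C=CTK_b$,
$$\mathrm{tr}\,C^{-1}\Lambda_1C^{-1}(C'-C)\le\mathrm{tr}\,C^{-1}\Lambda_1TK_b=0.$$
Hence (9) and the concavity of $\log\det$ give
$$\kappa\,\mathrm{tr}\,Q_b(C'-C)\ge\mu\,\mathrm{tr}\,C^{-1}(C'-C)\ge2\mu\,(r(T)-r(T')).$$
The left side is negative if $\kappa>0$, and the right side is positive if $\mu>0$. So $\kappa=\mu=0$. Then (9) and (8) make all the multipliers vanish, a contradiction.

We normalize $\lambda=1$. In particular, $g(S)=g(T)$.

**Auxiliary receivers.** Define
$$K_*=K_b+\Lambda_0,\qquad P_1=K_*^{-1},\qquad P_2=(A+\Lambda_1)^{-1}-S,\qquad A_i=(P_i+S)^{-1}.$$
Apply Lemma 2 to the triples $(P_b,\Lambda_0,S)$ and $(P_w+S,\Lambda_1,T-S)$. Equations (8) and (9) become
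$$A_1-A_2=\nu AQ_wA,\qquad(P_2+T)^{-1}+\kappa CQ_bC=(1+\mu)C, \tag{10}$$
and the equation $g(S)=g(T)$ becomes
$$\log\frac{|P_b|}{|P_1|}+\log\frac{|P_1+S|}{|P_2+S|}+\log\frac{|P_2+T|}{|P_b+T|}=0. \tag{11}$$
It follows that $P_1\preceq P_2\preceq P_w$ and $P_1\preceq P_b$. If $K\succeq K_*$, then also $P_0\preceq P_1$, so Lemma 4 applies to every code. We now bound the last two terms of (6).

**Distortion at the eavesdropper.** Put $\Delta=P_2-P_1$ and $J=AA_2^{-1}$. The function $E\mapsto\log|I-\Delta^{1/2}E\Delta^{1/2}|$ is concave on its domain, which contains $A_2$ and, by (2), $E(P_2)$. By (10), its gradient at $A_2$ is
$$-\Delta(I-A_2\Delta)^{-1}=-A_2^{-1}(A_1-A_2)A_2^{-1}=-\nu J^TQ_wJ.$$

The observation $W$ is equivalent to $O_{P_2}$ together with an observation of SNR matrix $\Delta'=P_w-P_2$. Correct the estimate from $(M,O_{P_2}^n)$ with the gain $A\Delta'^{1/2}$. Since $I-A\Delta'=J$, this shows
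$$E(P_w)\preceq JE(P_2)J^T+A\Delta'A=A+J(E(P_2)-A_2)J^T.$$
Combining the last two displays,
$$\log|I-E(P_2)\Delta|\le\log\frac{|P_1+S|}{|P_2+S|}-\nu(D_w'-D^G). \tag{12}$$

**Distortion at the legitimate receiver.** The problem is invariant under linear changes of coordinates. Choose coordinates in which $C=I$ and $P_2-P_b=\mathrm{diag}(\delta_j)$. By (10),
$$\kappa Q_b=\mathrm{diag}\Big(\mu+\frac{\delta_j}{1+\delta_j}\Big).$$
Concavity of the logarithm, $v_j\le E(P_b)_{jj}$ and (5) now give
$$
\begin{aligned}
\sum_j\log\frac{1+\delta_jv_j}{1+\delta_j}&\le\sum_j\big(\kappa(Q_b)_{jj}-\mu\big)(v_j-1)\\
&\le\kappa(D_b'-D_b)-\mu\sum_j\log v_j\\
&\le\kappa(D_b'-D_b)+2\mu(R'-R).
\end{aligned}\tag{13}
$$
Here $\sum_j\log(1+\delta_j)$ is the last term of (11).

**Combining the bounds.** Substituting (12) and (13) into (6), and using (11), we find that every code satisfies
$$\nu(D_w'-D^G)\le\kappa(D_b'-D_b)+2\mu(R'-R). \tag{14}$$
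Suppose $\nu=0$. A code based on $T'$ has $R'<R$ and $D_b'<D_b$, so (14) forces $\kappa=\mu=0$. Then (9) gives $P_w\succeq P_b$, contrary to non-degradedness. Therefore $\nu>0$, and (14) gives $D^*\le D^G$. ∎

### D. Proof of Theorem 5

Put $G_w=K-K_w$, $G_b=K-K_b$ and $y=K_wq$, so that $y^T\theta=0$. In two dimensions, with $z_0=1/(y^TG_w^{-1}y)$,
$$G_w-z_0yy^T=G_w\theta\theta^TG_w/\chi(0).$$
This matrix is positive semidefinite. It is at most $G_b$ exactly when $\chi(-1)\le\chi(0)$. Thus $K_b\preceq K_w+z_0yy^T\preceq K$.

Let $z\in(0,z_0]$ be the least number for which $\Lambda=K_w+zyy^T-K_b$ is positive semidefinite. Then $\Lambda u=0$ for some $u\ne0$. Moreover $y^Tu\ne0$, since the indefinite $2\times2$ matrix $K_w-K_b$ is nonsingular. Put
$$P_1=(K_w+zyy^T)^{-1}=P_w-\zeta qq^T,\qquad\zeta>0.$$
Then $P_0\preceq P_1\preceq P_b$. Since $P_b-P_1$ is singular, $1/\zeta=q^T(P_w-P_b)^{-1}q$.

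Apply Lemma 4 with $P_2=P_w$, in coordinates where also $P_b+T=I$. Along a sequence of codes at the Wyner–Ziv point, $\sum_jv_j\le d+o(1)$ and $\sum_j\log v_j\ge-o(1)$. Hence $v_j\to1$. Since $|P_1|/|P_w|=1-\zeta D_0$, inequality (6) yields
$$1-\zeta D^*\ge e^{2g(T)}(1-\zeta D_0).$$

For $S=suu^T$, Lemma 2 gives $|P_b+S|/|P_b|=|P_1+S|/|P_1|$, and hence
$$1-\zeta\,q^T(P_w+S)^{-1}q=e^{2g(S)}(1-\zeta D_0).$$
Because $y^Tu\ne0$, the left side increases strictly with $s$. If $g(T)$ is small enough, we can therefore choose $S\preceq T_0$ with $g(S)=g(T)$. This pair is feasible in (4) and meets the converse. Solving for $D^*$ gives the stated formula. ∎

## V. Proof of Non-Gaussian Achievability

We prove Theorem 4 and then complete Theorem 1. Write $g=g(T)$, and scale $\theta$ so that $\chi(0)=1$.

### A. Leakage of a Gaussian Layer

Put
$$\Pi=K_w-(P_w+S)^{-1},\qquad\Xi=P_w(K_b-K_w)P_w.$$
We have $\Xi\succ-P_w$ and $0\preceq\Pi\prec K_w$, so the eigenvalues of $\Pi\Xi$ are real and exceed $-1$. Direct multiplication gives $I+\Pi\Xi=(P_w+S)^{-1}(P_b+S)K_bP_w$. Therefore
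$$2g(S)=\log|I+\Pi\Xi|\le\mathrm{tr}\,\Pi\Xi. \tag{15}$$

The form $\Xi$ is negative on the kernel of $Q_w$, because
$$(K_w\theta)^T\Xi(K_w\theta)=\chi(0)-\chi(1)<0.$$
By a Schur complement, $\Xi\preceq(2/c)Q_w$ for some $c>0$. At the Wyner–Ziv point every feasible $S$ has $g(S)\ge g$. By (15), its leakage $\mathrm{tr}\,Q_w\Pi$ is at least $cg$.

### B. Construction of the Polynomial

Let $V_0=X+N_0$, where $N_0\sim\mathcal N(0,T_0^{-1})$ is independent of $(X,B,W)$. For a mean-zero function $f$ of $V_0$, define
$$\alpha(f)=\|\mathbb E[f|W]\|_2,\qquad\beta(f)=\|\mathbb E[f|B]\|_2,\qquad\gamma(f)=\|Q_w^{1/2}\mathrm{Cov}(X,f|W)\|_2.$$
These are seminorms. Each is at most a constant times $\|f\|_2$; for $\gamma$ this follows from Cauchy–Schwarz and $\mathrm{Cov}(X|W)=K_w$. We seek $f$ with $\alpha$ near one and with $\beta$ and $\gamma$ near zero.

For a sequence $\mathbf i$, write $\theta_{\mathbf i}=\prod_l\theta_{i_l}$, and define $w_{\mathbf i}$ and $b_{\mathbf i}$ in the same way. Let $f=H_\tau(V_0)$. The vectors $\mathbb E[V_0|W]$ and $\mathbb E[V_0|B]$ have covariances $\mathrm{diag}(w_j)$ and $\mathrm{diag}(b_j)$. Gaussian integration by parts gives $\mathrm{Cov}(X,f|W)=K_w\mathbb E[\nabla f|W]$. By Lemma 3,
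$$\alpha^2=\sum_{\mathbf i}\tau_{\mathbf i}^2w_{\mathbf i},\qquad\beta^2=\sum_{\mathbf i}\tau_{\mathbf i}^2b_{\mathbf i},\qquad\gamma^2=k\sum_{\mathbf i'}w_{\mathbf i'}\big\|Q_w^{1/2}K_w\tau_{\cdot\,\mathbf i'}\big\|^2. \tag{16}$$
In the last sum $\mathbf i'$ has length $k-1$, and $\tau_{\cdot\,\mathbf i'}\in\mathbb R^d$ is obtained by varying the first index.

The array $\tau_{\mathbf i}=\theta_{\mathbf i}$ has $\alpha=1$ and $\gamma=0$, but $\beta^2=\chi(1)^k$ is large. We remove the terms responsible for this. Choose $\bar w_j>w_j$ close enough to $w_j$ that
$$\rho:=\sum_j\theta_j^2\,\bar w_j^{1-s}b_j^s<1,$$
and use the symmetric array
$$\tau_{\mathbf i}=\theta_{\mathbf i}\,\mathbf 1\{b_{\mathbf i}\le\bar w_{\mathbf i}\}.$$
Since $\min(b,w)\le w^{1-s}b^s$,
$$\sum_{b_{\mathbf i}\le\bar w_{\mathbf i}}\theta_{\mathbf i}^2b_{\mathbf i}+\sum_{b_{\mathbf i}>\bar w_{\mathbf i}}\theta_{\mathbf i}^2\bar w_{\mathbf i}\le\rho^k. \tag{17}$$
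Thus $\alpha^2\ge1-\rho^k$ and $\beta^2\le\rho^k$.

The full array has $\gamma=0$, so the retained part and the removed part have the same value of $\gamma$. All $\bar w_j$ are positive, so $\|Q_w^{1/2}K_wx\|^2\le c_1\sum_j\bar w_jx_j^2$ for some constant $c_1$. Applying (16) and (17) to the removed part gives $\gamma^2\le c_1k\rho^k$.

It remains to make $f$ bounded. By Lemma 3, $\|f\|_4^2\le c_2^k$ for a constant $c_2$. For $L>1$, let $f_k$ be $f\,\mathbf 1\{|f|\le L^k\}$ minus its mean. Then
$$\|f-f_k\|_2\le\|f\|_4^2/L^k\le\rho^k$$
if $L$ is a large enough constant. We have obtained mean-zero functions with
$$|f_k|\le2L^k,\qquad\alpha(f_k)\to1,\qquad\beta(f_k)\to0,\qquad\gamma(f_k)^2=O(k\rho^k). \tag{18}$$

### C. The Public Layer

Let $\epsilon=\sqrt{8g}$, and let $k$ be the largest integer with $2\epsilon L^k\le\frac12$. As $g\to0$, $k$ grows in proportion to $\log(1/g)$. Generate $U\in\{-1,1\}$ from $V_0$ by
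$$\mathbb P(U=u|V_0)=\tfrac12\big(1+u\epsilon f_k(V_0)\big).$$
Let $V$ consist of $U$, $V_0$ and a further observation with SNR matrix $T-T_0$. Since $U$ is generated from $V_0$, the rate is $r(T)$, the legitimate distortion is $d$, and
$$I(V;B|U)-I(V;W|U)=I(U;W)-I(U;B)-g.$$

The divergence of $(\frac{1+x}2,\frac{1-x}2)$ from the uniform law lies between $x^2/2$ and $x^2$. By (18), for small $g$,
$$I(U;W)-I(U;B)\ge8g\big(\tfrac12\alpha(f_k)^2-\beta(f_k)^2\big)>g.$$
So Proposition 1 applies.

Put $m=\epsilon\,\mathbb E[f_k|W]$, which satisfies $|m|\le\frac12$. Bayes' rule gives
$$\mathbb E[X|W,U=u]-\mathbb E[X|W]=\frac{u\epsilon\,\mathrm{Cov}(X,f_k|W)}{1+um}.$$
Hence
$$D_0-D^*\le\epsilon^2\,\mathbb E\,\frac{\|Q_w^{1/2}\mathrm{Cov}(X,f_k|W)\|^2}{1-m^2}=O(g\,k\rho^k).$$
For some $\eta>0$, this is at most $g^{1+\eta}$ for all small $g$. None of the constants depends on $T\succeq T_0$. This proves Theorem 4. ∎

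### D. Proof of the "Only If" Part of Theorem 1

If the side information is not degraded, we may assume $w_1>b_1$ and $b_2>w_2$. Choose $\theta\ne0$ supported on these two coordinates with $\chi(0)=\chi(1)$. The strict arithmetic–geometric mean inequality gives $\chi(\frac12)<\chi(0)$. After a small increase of $|\theta_2|$,
$$\chi(\tfrac12)<\chi(0)<\chi(1).$$

Next, $g(T)=\frac12\mathrm{tr}\,(K_b-K_w)T+o(\|T\|)$ as $T\to0$, so $g$ takes both signs on positive definite matrices. A segment joining two such matrices lies above some $T_0\succ0$, and $g$ takes all small positive values on it. By Theorem 4, $D^*>D^G$ at the Wyner–Ziv points of these $T$ once $g(T)$ is small enough. ∎

The strict inequality survives the replacement of $Q_w$ by $Q_w+\varepsilon I$ for small $\varepsilon$, since each side changes by at most $\varepsilon\,\mathrm{tr}\,K_w$. It also survives a small increase of $R$. Theorem 3 then shows that two Gaussian models with the same $K_b$ and $K_w$ can have different achievable regions.

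## VI. Example

Let $X_1,X_2,N,N'$ be independent standard Gaussian variables, and let
$$B=\sqrt\sigma X_1+N,\qquad W=X_2+N',\qquad\sigma>0.$$
The legitimate receiver estimates $X_2$, with $D_b<1$. The eavesdropper estimates $aX_1+X_2$.

**The case $a=0$.** Theorem 2 applies, and its proof shows that diagonal $S,T$ suffice. Write $R=\frac12\log(1/D_b)+x$ with $x\ge0$. The optimum takes $s_1=0$ and $1+t_2=1/D_b$, and spends the excess rate $x$ on $t_1$. This gives
$$D^*=\min\Big\{\frac12,\ 1-\frac1{(1+D_b)\big(1+\sigma(1-e^{-2x})\big)}\Big\}.$$
Additional public bits, spent on a component that neither decoder wants, increase the eavesdropper's distortion. Perfect secrecy is achievable at some finite rate exactly when $(1+\sigma)(1+D_b)>2$.

**The case $a=1/3$.** Take $\sigma=0.99$ and $D_b\le0.005$, so that $(1+\sigma)(1+D_b)<2$. Since $P_w-P_b\preceq\mathrm{diag}(0,1)$, every $T$ that meets the distortion constraint has
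$$2g(T)\ge\log\frac2{(1+\sigma)(1+D_b)}>0.$$
Here $\Xi=\mathrm{diag}(-\sigma/(1+\sigma),2)$, which is negative on the kernel vector $(1,-a)$ of $Q_w$. By Section V-A, the leakage of Gaussian auxiliaries is bounded away from zero at all rates.

Now let $\mathbb P(U=u|X)=\frac12(1+uf(X)/3)$ for $u=\pm1$, where
$$f(x)=\cos x_2-e^{-1/2}+\tfrac32\sqrt{\pi/2}\ \mathrm{sgn}(x_1)\sin x_2 .$$
We have $|f|<3$ and $\mathbb E[f|X_1]=0$, so $I(U;B)=0$. Also
$$\mathrm{Cov}(X_1,f|W)=\tfrac32\,\mathbb E[\sin X_2|W],\qquad\mathrm{Cov}(X_2,f|W)=-\tfrac12\,\mathbb E[\sin X_2|W].$$
So $U$ leaves the eavesdropper's estimate of $X_1/3+X_2$ unchanged. Finally, $\mathbb E[f|W]=e^{-1/4}\cos(W/2)-e^{-1/2}$, which gives
$$I(U;W)\ge\frac{e^{-1/2}(1-e^{-1/2})^2}{36}>0.0026>\frac12\log\frac2{1.99}=I(X;W)-I(X;B).$$

Let $V$ consist of $U$ and an observation with SNR matrix $tI$. As $t\to\infty$, $I(V;B)\to I(X;B)$, while $I(V;W)\le I(X;W)$. Hence Proposition 1 applies for large $t$. This binary layer achieves perfect secrecy at a finite rate, although Gaussian auxiliaries cannot achieve it at any rate.

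## VII. Conclusion

Under distortion-based secrecy, Gaussian auxiliaries are optimal for all quadratic distortion measures exactly when the side information is degraded. They also give the exact tradeoff for parallel sources, and at each point above the Wyner–Ziv rate once the source covariance is large enough. For every non-degraded pair, a nonlinear public layer can reduce the leakage by an unbounded factor for suitable distortion measures.

The exact tradeoff where Gaussian layers fail remains open in general. In two dimensions, our results also leave open the range $\chi'(0)\ge0$, $\chi(-1)>\chi(0)$, which lies between Theorems 4 and 5.

## References

[1] E. C. Song, P. Cuff, and H. V. Poor, "A rate-distortion based secrecy system with side information at the decoders," arXiv:1410.1002, 2014.

[2] J. Villard and P. Piantanida, "Secure lossy source coding with side information at the decoders," arXiv:1009.3891, 2010.

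[3] E. Ekrem and S. Ulukus, "Secure lossy transmission of vector Gaussian sources," arXiv:1108.3544, 2011.

[4] Y. Xu and G. Chen, "New proofs of extremal inequalities with applications," arXiv:2109.00377, 2021.

[5] S. Watanabe and Y. Oohama, "Secret key agreement from vector Gaussian sources by rate limited public communication," arXiv:1009.5760, 2010.

[6] E. C. Song, P. Cuff, and H. V. Poor, "A bit of secrecy for Gaussian source compression," arXiv:1307.7365, 2013.

[7] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[8] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," arXiv:1004.3332, 2010.

[9] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE properties and I-MMSE implications in parallel MIMO Gaussian channels," arXiv:1203.5638, 2012.

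[10] R. Bustin, R. F. Schaefer, H. V. Poor, and S. Shamai, "On MMSE properties of codes for the Gaussian broadcast and wiretap channels," arXiv:1501.05994, 2015.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[12] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[13] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," arXiv:1002.2271, 2010.

[14] J. Liu, "Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

[15] "A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding," arXiv:2612.24778, 2026.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

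[17] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.
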